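# Optimal Cone Sizes in Data-Affine Formulas for the Radius of Robust Feasibility of SOS-Convex Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ball uncertainty in its affine part, the radius of robust feasibility of an SOS-convex constraint of degree $2d$ in $n$ variables is the value of a semidefinite program with a block of order $\binom{n+d}{d}$. We prove that this order is optimal among conic programs in which the coefficients of the constraint enter only the right-hand sides, and do so affinely. Even a constant-factor approximation of the radius is impossible with any finite number of smaller blocks and of tame (for example, semialgebraic or exponential) cones of dimension below $\binom{n+2d}{2d}$. Both thresholds are sharp. If $n\ge 8d+1$, or $n\ge 6d+1$ for semidefinite programs, then additive error $\varepsilon$ on bounded data requires a number of such smaller cones, tame or not, that grows as a power of $1/\varepsilon$.

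**Keywords.** Robust optimization. Radius of robust feasibility. SOS-convex polynomials. Semidefinite extension degree. Radon transform.

## 1 Introduction

The radius of robust feasibility measures how much uncertainty a constraint system can absorb before its robust counterpart becomes infeasible; see [10] for a survey. Goberna, Jeyakumar, Li and Linh [9] showed that, for SOS-convex polynomial constraints with uncertain affine part, this radius is the value of a semidefinite program. For degree $2d$ in $n$ variables their program contains a Gram matrix of order $\binom{n+d}{d}$, the same order that a general sum of squares requires. Since the constraints are convex, one may hope to replace this matrix by several smaller ones.

In this paper we show that this is impossible as long as the data enter the program as they do in [9] for a single constraint, that is, affinely and without multiplying the variables.

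We first treat formulas that are exact, or correct up to a constant factor. We prove that they cannot be assembled from semidefinite blocks of order below $\binom{n+d}{d}$ and tame cones of dimension below $\binom{n+2d}{2d}$. We then show that, when $n\ge 8d+1$, an additive error $\varepsilon$ on bounded data costs at least $c\varepsilon^{-\kappa}$ cones below these thresholds, with no tameness assumption. At either threshold, one cone together with a norm constraint gives the radius exactly.

The closest earlier result is due to Averkov [1]. Extending an argument of Fawzi [7], he proved the bound $\binom{n+d}{d}$ for every closed convex cone of nonnegative polynomials that contains all sums of squares. Saunderson [15] extended this method to cones without long chains of faces. These arguments use the zero pattern of the table of values $g(x)$. For convex $g\ge 0$, that pattern cannot force a block of order above $n+1$: the zero set of $g$ is empty or an affine subspace, so it is also the zero set of a nonnegative quadratic. We use the *order* of vanishing instead. As a by-product, Averkov's bound holds as soon as the cone contains the $2d$-th powers of affine functions.

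Lower bounds such as [12, 13] concern the total size of relaxations of hard problems as the dimension grows. Here the dimension is fixed, and one block of polynomial size is exact.

We take the passage from lifts to factorizations from Gouveia, Parrilo and Thomas [11]. The idea of examining a semialgebraic factorization at a generic point comes from Scheiderer [16]; see also [8, 17]. For the approximate bound, we replace generic smoothness by the smoothing property of the Radon transform.

Section 2 deals with exact and constant-factor formulas. Section 3 deals with additive errors.

**Notations:** Fix integers $n,d\ge1$ and put $N(p)=\binom{n+p}{p}$. Let $\mathcal P$ be the space of real polynomials on $\mathbb R^n$ of degree at most $2d$, with the Euclidean norm of the coefficient vector. Let $\Sigma\subset\mathcal P$ be the cone of sums of squares. Let $\mathcal C\subset\mathcal P$ be the cone of *SOS-convex* polynomials, those whose Hessian is $VV^T$ for a polynomial matrix $V$. We write $S^k_+$ for the cone of positive semidefinite matrices of order $k$. The dual $K^*$ of a cone $K$ is taken inside its linear span. The first-order Taylor polynomial of $f$ at $x$ is $T_xf$, and $w(x)=\sqrt{1+\|x\|^2}$.

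We split $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$, put $\hat y=(y,1)$, and define
$$\varphi(x,a)=t-\langle a,\hat y\rangle,\qquad a\in\mathbb R^n .$$
A prime deletes the last coordinate of a vector or multi-index. A function $h(x,a)$ has *rank at most $k$* if it is a sum of $k$ products $\alpha_i(x)\beta_i(a)$. This is equivalent to the vanishing of all its minors of order $k+1$, so it is preserved by pointwise limits. The letters $c,C$ denote positive constants that depend only on $n$ and $d$.

## 2 Exact and Constant-Factor Formulas

For lower bounds it suffices to consider one feasible constraint $g(x)\le0$. Its robust counterpart at level $\alpha\ge 0$ is
$$g(x)+\langle v,x\rangle+r\le0\quad\text{whenever }\|(v,r)\|\le\alpha,$$
that is, $g(x)+\alpha w(x)\le0$. Its radius of robust feasibility is therefore
$$\rho(g)=\sup_{x\in\mathbb R^n}\frac{-g(x)}{w(x)}. \tag{1}$$
Let $\mathcal C^+$ be the set of $g\in\mathcal C$ that take a negative value, so that $\rho(g)>0$. By [9, Theorem 3.1],
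$$\rho(g)=\min\{\tau:\ \|(v,r)\|\le\tau,\ \ g+r-\langle v,\cdot\rangle\in\Sigma\},\qquad g\in\mathcal C^+. \tag{2}$$

**Definition 2.1 (Conic formula)** A *conic formula* over closed convex cones $K_1,\dots,K_m$, $m\ge1$, is a function $R:\mathcal P\to[-\infty,\infty]$ of the form
$$R(g)=\inf\{\tau:\ \exists\xi,\ L_0(g,\tau,\xi)=0,\ L_j(g,\tau,\xi)\in K_j,\ j=1,\dots,m\},$$
where $\xi$ ranges over a finite-dimensional space and each $L_j$ is jointly affine in $(g,\tau,\xi)$.

Every conic formula is a convex function. We impose nothing on $R$ outside $\mathcal C^+$.

**Definition 2.2 (Small and tame cones)** A closed convex cone is *small* if it is linearly isomorphic to $S^k_+$ with $k<N(d)$, or if its dimension is less than $N(2d)$. Sets and maps are *tame* if they are definable in one fixed o-minimal expansion of the real field.

One may read "tame" as "semialgebraic". The wider notion also admits exponential and power cones [18]. We use two standard facts [6]: tame families of nonempty sets have tame selections, and a tame function on an open set is $C^{2d}$ on a dense open subset.

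The norm constraint in (2) can be written with $n$ blocks of order two. The other constraint needs one block of order $N(d)$, or alternatively the semialgebraic cone $\Sigma$ of dimension $N(2d)$. Hence neither threshold in Definition 2.2 can be raised in the results below.

We need two lemmas. The first is a version of the factorization theorem of [11].

**Lemma 2.1** *Let $E=\{e:\exists\xi,\ L_0(e,\xi)=0,\ L_j(e,\xi)\in K_j,\ j=1,\dots,m\}$ be nonempty, with affine $L_j$ and small $K_j$. Let $E^+$ be the cone of affine functions that are nonnegative on $E$. Then there are small cones $D_1,\dots,D_{m+2}$ and maps $A_j:E^+\to D_j$, $B_j:\operatorname{cl}E\to D_j^*$ such that*
$$\ell(e)=\sum_{j=1}^{m+2}\langle A_j(\ell),B_j(e)\rangle .$$
*If all $K_j$ are semidefinite cones, so are all $D_j$. If all $K_j$ are tame, the maps can be chosen tame.*

**Proof.** Let $Z$ be the set of feasible pairs $(e,\xi)$, and let $F_j$ be the smallest face of $K_j$ containing $L_j(Z)$. A relative interior point of $Z$ is mapped into the relative interior of every $F_j$. By conic duality under Slater's condition, $\ell\in E^+$ if and only if there are $Y_0\ge0$ and $Y_j\in F_j^*$ with
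$$\ell(e)=Y_0+\sum_{j=1}^m\langle Y_j,L_j(e,\xi)\rangle\qquad\text{for all }(e,\xi)\in\operatorname{aff}Z. \tag{3}$$
Passing to faces and duals preserves smallness, tameness and the class of semidefinite cones. Thus (3) is a description of $E^+$ of the same kind as that of $E$, with $m+1$ small cones.

Apply the same argument to $E^+$ and the functions $\ell\mapsto\ell(e)$, $e\in\operatorname{cl}E$, which are nonnegative on $E^+$. Select auxiliary variables for each $\ell$ and multipliers for each $e$. This gives the factorization, the constant term contributing one further cone $\mathbb R_+=S^1_+$. In the tame case the selections can be made tame. $\square$

The $p$-th powers of affine functions span the polynomials of degree at most $p$. Scalar multiples of the functions $\varphi(\cdot,a)$ are dense among the affine functions. Hence
$$\operatorname{span}\{\varphi(\cdot,a)^p:a\in\mathbb R^n\}=\mathbb R[x]_{\le p}, \tag{4}$$
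and $\varphi^p$ has rank exactly $N(p)$. Since $\varphi(\cdot,a)^{2d}$ is SOS-convex, (4) also shows that $\mathcal C$ has nonempty interior in $\mathcal P$.

**Lemma 2.2** *Let $\varphi(x^0,a^0)=0$. Suppose that, near $(x^0,a^0)$, a function $h$ has rank at most $k$ and equals $\varphi^pu$, where $u$ is continuous and $u(x^0,a^0)\ne0$. Then $k\ge N(p)$.*

**Proof.** Write $x^0=(y^0,t^0)$. For $\delta>0$ define
$$x_\delta=\big(y^0+\delta y,\ t^0+\delta\langle (a^0)',y\rangle+\delta^2t\big),\qquad a_\delta=\big((a^0)'+\delta a',\ a^0_n-\delta\langle a',y^0\rangle+\delta^2a_n\big).$$
Substitution gives $\varphi(x_\delta,a_\delta)=\delta^2\varphi(x,a)$. Therefore
$$\delta^{-2p}h(x_\delta,a_\delta)\longrightarrow u(x^0,a^0)\,\varphi(x,a)^p\qquad(\delta\to0)$$
for all $x,a\in\mathbb R^n$. Since $x_\delta$ depends only on $x$ and $a_\delta$ only on $a$, the limit has rank at most $k$. Now use (4). $\square$

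**Proposition 2.1** *Let $X\subset\mathbb R^n$ be a nonempty open box. There is no finite decomposition*
$$\varphi(x,a)^{2d}=\sum_j\langle A_j(x),B_j(a)\rangle\qquad\text{on }X\times\mathbb R^n$$
*with small cones $D_j$ and tame maps $A_j:X\to D_j$, $B_j:\mathbb R^n\to D_j^*$.*

**Proof.** Suppose there is one. If $D_j=S^k_+$ with $k<N(d)$, the $j$-th term is the sum of the squared entries of $A_j(x)^{1/2}B_j(a)^{1/2}$, and each entry has rank at most $k$. Every other term is nonnegative and has rank less than $N(2d)$. Thus
$$\varphi^{2d}=\sum_i h_i^2+\sum_l\tilde h_l,\qquad \operatorname{rank}h_i<N(d),\quad \operatorname{rank}\tilde h_l<N(2d),\quad\tilde h_l\ge0 .$$
All factors are tame, so these functions are $C^{2d}$ on $U\times V$ for some dense open sets $U\subset X$ and $V\subset\mathbb R^n$.

The equation $\varphi=0$ can be solved for $t$ and also for $a_n$. Both projections of this hypersurface are therefore open maps, and it contains a point $(x^0,a^0)\in U\times V$.

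Near that point, use $\varphi$ as a coordinate in place of $t$. We have $|h_i|\le|\varphi|^d$ and $0\le\tilde h_l\le\varphi^{2d}$. By Taylor's formula, $h_i=\varphi^du_i$ and $\tilde h_l=\varphi^{2d}\tilde u_l$ with $u_i,\tilde u_l$ continuous. Then $\sum u_i^2+\sum\tilde u_l=1$, so one of these functions is nonzero at $(x^0,a^0)$. This contradicts Lemma 2.2. $\square$

**Theorem 2.1 (Optimality of the cone sizes)** *Let $n,d\ge1$ and $\Lambda\ge1$. No conic formula $R$ over small tame cones satisfies*
$$\rho(g)/\Lambda\le R(g)\le\Lambda\rho(g)\qquad\text{for all }g\in\mathcal C^+. \tag{5}$$
*In particular, among semidefinite conic formulas satisfying (5), the least possible order of the largest block is $\binom{n+d}{d}$.*

**Proof.** Suppose such an $R$ exists. Let $E$ be the set of pairs $(g,\tau)$ that are feasible in its program and satisfy $\tau\ge0$. We claim that
$$\ell_x(g,\tau):=g(x)+\Lambda w(x)\tau\ge0\qquad\text{for all }(g,\tau)\in E,\ x\in\mathbb R^n. \tag{6}$$
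Only the case $g(x)<0$ needs proof. Take $f\in\operatorname{int}\mathcal C$. Adding an affine function preserves $\mathcal C$, so $f_x=f-T_xf$ is also interior. Moreover $f_x\ge0$ and $f_x(x)=0$.

Choose $\theta\in(0,1)$ with $(1-\theta)f_x+\theta g\in\mathcal C$. For $\eta>0$, both $f_x-\eta$ and $\bar g=(1-\theta)(f_x-\eta)+\theta g$ lie in $\mathcal C^+$, and $\rho(f_x-\eta)\le\eta$. By (1), (5) and the convexity of $R$,
$$\frac{-\theta g(x)}{\Lambda w(x)}\le R(\bar g)\le\Lambda\eta+\theta\tau .$$
Letting $\eta\to0$ proves (6).

Next, $\varphi(\cdot,a)^{2d}-\eta$ lies in $\mathcal C^+$ and has radius at most $\eta$. By (5), $e_a=(\varphi(\cdot,a)^{2d},0)$ belongs to $\operatorname{cl}E$. Since $\ell_x(e_a)=\varphi(x,a)^{2d}$, Lemma 2.1 yields a decomposition that Proposition 2.1 excludes. The last assertion follows from this and (2). $\square$

The following consequence strengthens [1, Corollary 3], where $E$ must contain all of $\Sigma$.

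**Corollary 2.1 (Powers of affine functions suffice)** *Let $E\subset\mathcal P$ be a convex set that contains the $2d$-th power of every affine function. Suppose that its members are nonnegative on a common nonempty open set. Then $E$ has no description as in Lemma 2.1 by small tame cones. In particular, every lifted semidefinite description of $E$ has a block of order at least $\binom{n+d}{d}$.*

**Proof.** Apply Lemma 2.1 to the point evaluations and the polynomials $\varphi(\cdot,a)^{2d}$, and use Proposition 2.1. $\square$

**Example 2.1** For quartic constraints in $20$ variables, the optimal block order is $231$, while zero patterns can give at most $21$.

For separable convex constraints of degree at most $2d$, the optimal order is $d+1$ for every $n$. The lower bound follows from Theorem 2.1 with $n=1$, by restricting to polynomials in $x_1$. The upper bound follows from (2), because a nonnegative separable polynomial is a sum of $n$ nonnegative univariate ones.

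**Remark 2.1** (i) By (3), the results also cover programs that maximize a linear objective with coefficients affine in $g$ over a fixed set described by small cones. Moment formulations are of this kind.

(ii) The way the data enter matters. For example, after a Cholesky factorization the radius of a convex quadratic constraint is the value of a second-order cone program. Such preprocessing is unavailable when the coefficients of $g$ are themselves decision variables, and our bounds do not apply to it.

## 3 Formulas with an Additive Error

Theorem 2.1 leaves open whether a few small cones can give the radius to high accuracy. The three-dimensional Lorentz cone, for instance, is approximated within $\varepsilon$ by a lifted system of $O(\log(1/\varepsilon))$ linear inequalities [2]. In this section we rule out anything similar when $n$ is large compared with $d$.

The plan is to show that each small cone can supply only a tiny part of $\varphi^{2d}$ near $\{\varphi=0\}$. This is analogous to the corruption method in communication complexity. Put
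$$Q=[-1,1]^{n-1},\quad X=Q\times[-2n-1,2n+1],\quad \Omega=[-1,1]^n,\quad\Omega_2=[-2,2]^n .$$

We treat two types of terms together. In both, $A(x)$ is a matrix with $k$ columns and $\beta(a)\in\mathbb R^k$.

| Type | $A(x)$ | Notation $Y[\beta]$ | Order $p$ |
|---|---|---|---|
| I | row vector | $Y\beta$ | $2d$ |
| II | element of $S^k_+$ | $\beta^TY\beta$ | $d$ |

The term itself is $h(x,a)=A(x)[\beta(a)]$. For smooth $A$ on $X$ and $\sigma\in\mathbb N^{n-1}$ define
$$G_\sigma(a)=\int_Q y^\sigma A(y,\langle a,\hat y\rangle)\,dy,\qquad a\in\Omega_2. \tag{7}$$
Differentiation under the integral gives
$$\partial^\gamma G_\sigma=\partial_n^{|\gamma|}G_{\sigma+\gamma'}. \tag{8}$$

The first lemma is the classical smoothing estimate for the Radon transform (see [14]).

**Lemma 3.1** *If $|\gamma|\le(n-1)/2$, then $\|\partial^\gamma G_\sigma\|_{L^2(\Omega_2)}\le C\sup_X\|A\|$.*

**Proof.** By (8) it suffices to treat $\partial_n^j$ with $2j\le n-1$. Let $F(y,t)=1_Q(y)\chi(t)y^\sigma A(y,t)$. Here $\chi$ is a smooth cutoff, equal to $1$ on $[-2n,2n]$ and supported in $(-2n-1,2n+1)$.

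On $\Omega_2$ we have $G_\sigma(a)=\int F(y,\langle a,\hat y\rangle)\,dy$. The Fourier transform of this integral in $a_n$, at frequency $\omega$, is $\widehat F(-\omega a',\omega)$. So the squared norm in question is at most
$$C\int_{[-2,2]^{n-1}}\int_{\mathbb R}|\omega|^{2j}\,\|\widehat F(-\omega a',\omega)\|^2\,d\omega\,da'.$$
The part $|\omega|\le1$ is at most $C\|F\|_{L^1}^2$. For $|\omega|>1$, use $|\omega|^{2j}\le|\omega|^{n-1}$, which is the Jacobian of $a'\mapsto-\omega a'$. By Plancherel's theorem this part is at most $C\|F\|_{L^2}^2$. $\square$

The next lemma is a version of Lemma 2.2 that involves only finitely many derivatives at one point. Let $G=(G_\sigma)_{|\sigma|\le2p}$ be any family of smooth functions of $a$. Its values are row vectors of length $k$ for type I, and symmetric matrices of order $k$ for type II. We attach three objects to it:

- $M_G(a)$ is the matrix with $k$ columns obtained by stacking all $\partial^\gamma G_\sigma(a)$ with $|\gamma|<p$ and $|\sigma|\le2p$.
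- $\mathcal F$ is the list of all partial derivatives of order $0,\dots,2d-1$ of all minors of $M_G$.
- $H_G(a,\beta)$ is the symmetric matrix
$$H_G(a,\beta)=\Big(\tfrac1{(2d)!}\,\partial_n^{2d}G_{\sigma+\pi}(a)[\beta]\Big)_{|\sigma|,|\pi|\le p}.$$

**Lemma 3.2** *Let $G$ be smooth near $0$ and let $\beta_0\in\mathbb R^k$. Assume that*

*(a) identity (8) holds at $0$ for $|\gamma|=p$ and $|\sigma|\le p$;*

*(b) every $f\in\mathcal F$ with $f(0)=0$ satisfies $\nabla f(0)=0$;*

*(c) $M_G(0)\beta_0=0$ and $H_G(0,\beta_0)$ is nonsingular.*

*Then $k\ge N(p)$.*

**Proof.** Let $r$ be the rank of $M_G(0)$. Repeated use of (b) shows that all minors of $M_G(b)$ of order $r+1$ are $O(\|b\|^{2d+1})$.

Choose an invertible $r\times r$ submatrix of $M_G(0)$. For $b$ near $0$, solve the corresponding $r$ rows of $M_G(b)\beta=0$ for the corresponding $r$ coordinates, keeping the other coordinates equal to those of $\beta_0$. The entries of the Schur complement are, up to sign, minors of order $r+1$ divided by the chosen minor. We obtain a smooth function $\beta(b)$ with $\beta(0)=\beta_0$ and
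$$M_G(b)\beta(b)=O(\|b\|^{2d+1}). \tag{9}$$

Put $c_\sigma=\partial_n^{2d}G_\sigma(0)[\beta_0]/(2d)!$. We claim that there is a vector $z$, independent of $\sigma$, such that
$$\tfrac1{p!}\,z^T\partial_n^pG_\sigma(0)\beta_0=c_\sigma\qquad(|\sigma|\le2p). \tag{10}$$
For type I take $z=1$.

For type II, let $e_n$ be the last unit vector, and let $T$ be the Taylor polynomial of degree $2d$ at the origin of
$$(s,t,u)\mapsto\beta(se_n)^TG_\sigma(te_n)\beta(ue_n).$$
Expand $G_\sigma(te_n)$ about $t=u$. By (9), the terms of order less than $d$ in $t-u$ do not contribute to $T$. Hence $(t-u)^d$ divides $T$. By symmetry, so does $(t-s)^d$. Comparing coefficients of $t^{2d}$ gives
$$T=c_\sigma(t-s)^d(t-u)^d.$$
Comparing coefficients of $s^dt^d$ now gives (10), with $z=(-1)^d\partial_n^d\beta(0)/d!$.

Define a linear functional $\mathcal L$ on the polynomials in $y$ of degree at most $2p$ by $\mathcal L(y^\sigma)=c_\sigma$. For $|\sigma|\le p$, expand $G_\sigma(\delta te_n)$ about $\delta b$. Using (9), (a) and (10), we get
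$$\lim_{\delta\to0}\delta^{-p}z^TG_\sigma(\delta te_n)\beta(\delta b)=\sum_{|\gamma|=p}\frac{p!}{\gamma!}(te_n-b)^\gamma c_{\sigma+\gamma'}=\mathcal L\big(y^\sigma\varphi((y,t),b)^p\big).$$
As a function of the two arguments $(\sigma,t)$ and $b$, the left side has rank at most $k$.

Since $H_G(0,\beta_0)$ is nonsingular, the linear map sending a polynomial $P(y,t)$ to the function $(\sigma,t)\mapsto\mathcal L(y^\sigma P(y,t))$ is injective on $\mathbb R[x]_{\le p}$. By (4), the right side has rank $N(p)$. $\square$

We now make this quantitative. The point is that a quantitative form of (b) holds automatically at most points.

**Proposition 3.1** *Let $h(x,a)=A(x)[\beta(a)]$ be a term of type I or II on $X\times\Omega$, with $A$ smooth, $\beta$ continuous and $k<N(p)$. Assume that $n\ge2(p+2d)+1$, that $0<\delta\le1$, and that*
$$0\le h\le\varphi^{2d}+\delta^{4d}. \tag{11}$$
*Put $U_a(y)=\delta^{-2d}\,h\big((y,\langle a,\hat y\rangle+\delta),a\big)$. Then*
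$$\int_\Omega\int_QU_a(y)\,dy\,da\le C\delta^{\kappa_0},$$
*where $\kappa_0>0$ depends only on $n$ and $d$.*

**Proof.** *Step 1: normalization* (compare the rescaling in [4]). We may assume that $\beta(\Omega)$ spans $\mathbb R^k$ and $k\ge1$. Choose $a_1,\dots,a_k\in\Omega$ maximizing $|\det(\beta(a_1),\dots,\beta(a_k))|$, and take these vectors as a basis. By Cramer's rule, $\|\beta(a)\|_\infty\le1$.

The entries of $A(x)$ for type I, and its diagonal entries for type II, are now the numbers $h(x,a_i)$. Hence $\|A\|\le C$ in both cases. Define $G$ by (7) and put $q=p+2d$. By Lemma 3.1,
$$\|\partial^\gamma G_\sigma\|_{L^2(\Omega_2)}\le C\qquad(|\gamma|\le q). \tag{12}$$

*Step 2: the matrices $M_G$ and $H_G$.* Let $a\in\Omega$ and $\|\xi\|_\infty\le\delta$. At $x=(y,\langle a+\xi,\hat y\rangle)$ with $y\in Q$, (11) gives $h(x,a)\le C\delta^{2d}$. Therefore $\|A(x)\beta(a)\|\le C\delta^p$; for type II this uses $\|A\beta\|^2\le\|A\|\,\beta^TA\beta$. It follows that
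$$\|G_\sigma(a+\xi)\beta(a)\|\le C\delta^p .$$
By Taylor's formula with integral remainder and (12),
$$\Big\|\sum_{|\gamma|<p}\frac{\xi^\gamma}{\gamma!}\,(\partial^\gamma G_\sigma)\beta\Big\|_{L^2(\Omega)}\le C\delta^p .$$
Interpolation in $\xi$, on a fixed finite grid scaled by $\delta$, bounds the coefficient of $\xi^\gamma$ by $C\delta^{p-|\gamma|}$. Thus
$$\|M_G\beta\|_{L^2(\Omega)}\le C\delta. \tag{13}$$

Next put $\mu(a,t)=G_\sigma(a+te_n)[\beta(a)]$ for $|t|\le1$, and let $\mu_j(a)$ be its Taylor coefficients in $t$. By (12),
$$\Big\|\mu(\cdot,t)-\sum_{j\le2d}\mu_jt^j\Big\|_{L^2(\Omega)}\le C|t|^{2d+1}.$$
For $|t|\le\delta^2$, (11) gives $|\mu(a,t)|\le C\delta^{4d}$. Interpolation on this interval yields $\|\mu_j\|_{L^2(\Omega)}\le C\delta^{4d-2j}$. Taking $t=\delta$, we conclude that
$$\|\delta^{-2d}\mu(\cdot,\delta)-\mu_{2d}\|_{L^2(\Omega)}\le C\delta.$$
In terms of the moment matrix $\bar H(a)=\big(\int_Qy^{\sigma+\pi}U_a(y)\,dy\big)_{|\sigma|,|\pi|\le p}$, this says
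$$\|H_G(\cdot,\beta(\cdot))-\bar H\|_{L^2(\Omega)}\le C\delta. \tag{14}$$

*Step 3: small values force small gradients.* Let $J(a)$ be the vector of all derivatives of order at most $q-2$ of the entries of $G_\sigma$, $|\sigma|\le 2p$. Each $f\in\mathcal F$ is a fixed polynomial of degree at most $k$ in $J$. Put
$$\psi_f=f/(1+\|J\|^2)^k.$$
As a function of $J$, this is bounded together with its first and second derivatives. So $|\psi_f|\le C$. By the chain rule and (12), the functions $\nabla\psi_f$ and $\Delta\psi_f$ of $a$ have norm at most $C$ in $L^1(\Omega_2)$.

Let $\zeta\ge0$ be a fixed smooth cutoff, equal to $1$ on $\Omega$ and supported in the interior of $\Omega_2$. For $\theta>0$ let $\Phi_\theta(s)=\int_0^s(r^2+\theta)^{-1/4}dr$, so that $|\Phi_\theta(s)|\le2|s|^{1/2}$. Integration by parts gives
$$\int\zeta\,\frac{\|\nabla\psi_f\|^2}{(\psi_f^2+\theta)^{1/4}}=-\int\Phi_\theta(\psi_f)\operatorname{div}(\zeta\nabla\psi_f)\le C .$$
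Let $\theta\to0$ and apply Markov's inequality. For each $\lambda\in(0,1]$, outside a subset of $\Omega$ of measure at most $C\lambda$,
$$\lambda^2\|\nabla\psi_f(a)\|^4\le|\psi_f(a)|\qquad\text{for all }f\in\mathcal F. \tag{15}$$

*Step 4: a semialgebraic gap.* For $\lambda\in(0,1]$, consider pairs $(\tilde G,\tilde\beta)$ in which $\tilde G$ is a family as in Lemma 3.2 consisting of polynomials of degree at most $q$. Let $Z_\lambda$ be the set of pairs such that:

- the coefficient vector of $\tilde G$ has norm at most $1/\lambda$, and $\|\tilde\beta\|_\infty\le1$;
- $\tilde G$ satisfies condition (a) of Lemma 3.2, and satisfies (15) at $a=0$;
- $H_{\tilde G}(0,\tilde\beta)\succeq\lambda I$.

This set is compact. Condition (15) implies condition (b), and $k<N(p)$. So Lemma 3.2 shows that $M_{\tilde G}(0)\tilde\beta\ne0$ on $Z_\lambda$. The function
$$e(\lambda)=\min\Big(\{1\}\cup\{\|M_{\tilde G}(0)\tilde\beta\|:(\tilde G,\tilde\beta)\in Z_\lambda\}\Big)$$
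is therefore positive. It is also nondecreasing and semialgebraic, so it is bounded below by a power [3, Section 2.6]:
$$e(\lambda)\ge c\lambda^\nu\qquad(0<\lambda\le1) \tag{16}$$
for some $\nu\ge1$. There are finitely many choices of $k$ and of the type, so $c$ and $\nu$ can be taken to depend only on $n$ and $d$.

*Step 5: conclusion.* Take $\lambda=\delta^{1/(\nu+1)}$. By (12)–(16) and Markov's inequality, every $a\in\Omega$ outside a set of measure $C\lambda$ has the following properties:

- the Taylor polynomial of $G$ at $a$ of degree $q$ has coefficient norm at most $1/\lambda$;
- (15) holds at $a$;
- $\|M_G(a)\beta(a)\|<e(\lambda)$;
- $\|H_G(a,\beta(a))-\bar H(a)\|\le\lambda$.

For such an $a$, the pair formed by the Taylor polynomial (shifted to the origin) and $\beta(a)$ is not in $Z_\lambda$. The only defining condition that can fail is $H_G(a,\beta(a))\succeq\lambda I$. Hence some polynomial $P(y)$ of degree at most $p$, with coefficient norm one, satisfies $\int_QP^2U_a\le2\lambda$.

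For every such $P$, the set $\{y\in Q:|P(y)|\le\theta\}$ has measure at most $C\theta^{1/p}$ [5]. Also $0\le U_a\le2$ by (11). Taking $\theta=\lambda^{1/4}$, we get
$$\int_QU_a\le C\theta^{1/p}+2\lambda/\theta^2\le C\lambda^{1/(4p)}.$$
The exceptional values of $a$ contribute at most $C\lambda$ to the double integral. The claim follows with $\kappa_0=1/(8d(\nu+1))$. $\square$

**Theorem 3.1 (Polynomially many small cones are needed)** *Let $R$ be a conic formula over $m$ small cones, not necessarily tame. Assume that $n\ge8d+1$, or that $n\ge6d+1$ and all the cones are semidefinite. If $\varepsilon>0$ and*
$$|R(g)-\rho(g)|\le\varepsilon\qquad\text{for all }g\in\mathcal C^+\text{ with }\|g\|\le1, \tag{17}$$
*then $m\ge c\,\varepsilon^{-\kappa}$, where $c,\kappa>0$ depend only on $n$ and $d$.*

**Proof.** Since $m\ge1$, we may assume that $\varepsilon$ is small. Let $E$ be the set of feasible pairs $(g,\tau)$ of the program. We first construct valid inequalities for $E$ that are close to point evaluations.

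Add $\|z\|^2+\|z\|^{2d}$ to an interior point of $\mathcal C$. This gives $f\in\operatorname{int}\mathcal C$ such that
$$(f-T_xf)(z)\ge c\,(\|z-x\|^2+\|z-x\|^{2d})\qquad(x\in X,\ z\in\mathbb R^n).$$
Put $g_x=\theta(f-T_xf-T_xw)$. Here the constant $\theta>0$ is so small that all $g_x$ with $x\in X$, and all $\theta\varphi(\cdot,a)^{2d}$ with $a\in\Omega$, have norm at most $1/2$.

Since $w$ is convex, $g_x+\theta w\ge\theta(f-T_xf)$, with equality at $x$. Thus $\rho(g_x)=\theta=-g_x(x)/w(x)$. Moreover, (17) applies throughout a ball about $g_x$ whose radius does not depend on $x$.

For $u\in\mathcal P$ and $s=\|z-x\|$ we have
$$\Big|u(z)-\frac{u(x)}{w(x)}w(z)\Big|\le C\|u\|(s+s^{2d}).$$
So, if $\|u\|$ is below a suitable constant, then $g_x+u+\big(\theta-u(x)/w(x)\big)w\ge-C\|u\|^2$ on $\mathbb R^n$. Since $w\ge1$, (1) gives
$$\rho(g_x+u)\le\rho(g_x)-\frac{u(x)}{w(x)}+C\|u\|^2 .$$

The convex function $R$ is finite near $g_x$, so it has a subgradient $\zeta_x$ there. By (17), for small $u$,
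$$\langle\zeta_x,u\rangle\le-\frac{u(x)}{w(x)}+C\|u\|^2+2\varepsilon .$$
Taking $\|u\|=\sqrt\varepsilon$ shows that $\zeta_x$ is within $C\sqrt\varepsilon$ of the functional $u\mapsto-u(x)/w(x)$. The affine function
$$\ell_x(g,\tau)=\tau-R(g_x)-\langle\zeta_x,g-g_x\rangle$$
is nonnegative on $E$. For $\|g\|\le1$ it differs from $\tau+g(x)/w(x)$ by at most $C\sqrt\varepsilon$.

For $a\in\Omega$, the polynomial $g^a=\theta\varphi(\cdot,a)^{2d}-\varepsilon$ lies in $\mathcal C^+$ and has radius at most $\varepsilon$. So $|R(g^a)|\le2\varepsilon$, and $(g^a,R(g^a))\in\operatorname{cl}E$. Apply Lemma 2.1 to these points and to the functions $w(x)\ell_x/\theta$. We obtain small cones $D_j$ and maps $A_j:X\to D_j$, $B_j:\Omega\to D_j^*$ with
$$\Big|\sum_{j=1}^{m+2}\langle A_j(x),B_j(a)\rangle-\varphi(x,a)^{2d}\Big|\le C\sqrt\varepsilon\qquad\text{on }X\times\Omega. \tag{18}$$

We may take these maps to be smooth. Indeed, replace $A_j(x)$ by $\sum_i\chi_i(x)A_j(x_i)$, where $(\chi_i)$ is a fine finite smooth partition of unity on $X$ and $x_i\in X\cap\operatorname{supp}\chi_i$. Treat $B_j$ likewise. The values remain in the cones. By the uniform continuity of $\varphi^{2d}$, (18) persists with $C$ doubled.

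Define $\delta$ by letting $\delta^{4d}$ be the right side of (18). For small $\varepsilon$ we have $\delta\le1/2$. If $D_j=S^k_+$ with $k<N(d)$, the columns of $B_j(a)^{1/2}$ split the $j$-th summand into $k$ terms of type II. Every other summand is a term of type I with $k<N(2d)$. If all the original cones are semidefinite, only type II is needed.

In total there are at most $(m+2)N(d)$ terms. All are nonnegative, so each satisfies (11), and the assumption on $n$ allows us to apply Proposition 3.1 to each. Where $\varphi=\delta$, their sum is at least $\delta^{2d}-\delta^{4d}\ge\delta^{2d}/2$. Therefore
$$\tfrac12\operatorname{vol}(\Omega)\operatorname{vol}(Q)\le(m+2)N(d)\,C\delta^{\kappa_0}.$$
This proves the theorem with $\kappa=\kappa_0/(8d)$. $\square$

The case $d=1$ concerns the formula of [9, Corollary 3.1], whose block containing the data has order $n+1$.

**Corollary 3.1 (Convex quadratic constraints)** *Let $n\ge7$. Suppose that a semidefinite conic formula with blocks of order at most $n$ gives the radius within $\varepsilon$ for every strictly feasible convex quadratic constraint of coefficient norm at most one. Then it has at least $c\varepsilon^{-\kappa}$ blocks, where $c,\kappa>0$ depend only on $n$.*

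**Proof.** Take $d=1$ in Theorem 3.1. $\square$

**Remark 3.1 (A power of $1/\varepsilon$ suffices)** Let $g\in\mathcal C^+$ with $\|g\|\le1$. Then $g\ge T_0g\ge-w$, so $\rho(g)\le1$. Suppose that $g(x)\le-\alpha w(x)$, where $\alpha\ge0$ and $\|x\|>r\ge1$. Convexity gives $g(rx/\|x\|)\le1-\alpha r$. Thus restricting (1) to the ball of radius $r$ changes its value by $O(1/r)$.

On this ball, $g/w$ has Lipschitz constant $O(r^{2d})$. Take $r$ of order $1/\varepsilon$, and impose $g(x)+\tau w(x)\ge0$ at the points of a sufficiently fine net. This gives a linear program with $\varepsilon^{-O(nd)}$ inequalities that satisfies (17). So Theorem 3.1 is sharp up to the value of the exponent.

**Future work:** Our proof does not give a numerical value for $\kappa$, which comes from the growth estimate (16). The conditions $n\ge6d+1$ and $n\ge8d+1$ are used only through Lemma 3.1. We do not know whether Theorem 3.1 holds for every $n\ge2$, although Theorem 2.1 holds in all dimensions.

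## References

[1] G. Averkov, Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization, SIAM J. Appl. Algebra Geom. 3 (2019) 128-151.

[2] A. Ben-Tal, A. Nemirovski, On polyhedral approximations of the second-order cone, Math. Oper. Res. 26 (2001) 193-205.

[3] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] J. Briët, D. Dadush, S. Pokutta, On the existence of 0/1 polytopes with high semidefinite extension complexity, Math. Program. 153 (2015) 179-199.

[5] A. Carbery, J. Wright, Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$, Math. Res. Lett. 8 (2001) 233-248.

[6] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge U.P., Cambridge, 1998.

[7] H. Fawzi, On representing the positive semidefinite cone using the second-order cone, Math. Program. 175 (2019) 109-118.

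[8] H. Fawzi, The set of separable states has no finite semidefinite representation except in dimension $3\times2$, Comm. Math. Phys. 386 (2021) 1319-1335.

[9] M.A. Goberna, V. Jeyakumar, G. Li, N. Linh, Radius of robust feasibility formulas for classes of convex programs with uncertain polynomial constraints, Oper. Res. Lett. 44 (2016) 67-73.

[10] M.A. Goberna, V. Jeyakumar, G. Li, J. Vicente-Pérez, The radius of robust feasibility of uncertain mathematical programs: a survey and recent developments, European J. Oper. Res. 296 (2022) 749-763.

[11] J. Gouveia, P.A. Parrilo, R.R. Thomas, Lifts of convex sets and cone factorizations, Math. Oper. Res. 38 (2013) 248-264.

[12] P.K. Kothari, A.D. Lin, Exponential lower bounds on semidefinite programming relaxations for CSPs, arXiv:2612.02300, 2026.

[13] J.R. Lee, P. Raghavendra, D. Steurer, Lower bounds on the size of semidefinite programming relaxations, Proc. 47th ACM STOC (2015) 567-576.

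[14] F. Natterer, The Mathematics of Computerized Tomography, SIAM, Philadelphia, 2001.

[15] J. Saunderson, Limitations on the expressive power of convex cones without long chains of faces, SIAM J. Optim. 30 (2020) 1033-1047.

[16] C. Scheiderer, Spectrahedral shadows, SIAM J. Appl. Algebra Geom. 2 (2018) 26-44.

[17] C. Scheiderer, Second-order cone representation for convex sets in the plane, SIAM J. Appl. Algebra Geom. 5 (2021) 114-139.

[18] A.J. Wilkie, Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function, J. Amer. Math. Soc. 9 (1996) 1051-1094.
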